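# Improving on the Oracle in Partially Linear Models With Measurement Errors

Claude

*Autonomous unpublished manuscript*

Variable selection procedures for partially linear measurement error models are usually judged against the oracle, the corrected least squares estimator that uses only the relevant covariates. We determine when, and by how much, the discarded covariates can improve on it. Throughout, the error covariance is known, the nonzero coefficients are fixed in number and bounded away from zero, and the number $d$ of covariates satisfies $\log d=o(n)$. We assume smoothness, eigenvalue and tail conditions, and an independence condition that normal measurement errors satisfy. Our estimator selects the true model, is asymptotically normal, and is asymptotically at least as efficient as the oracle. In the Gaussian model we find the exact local asymptotic minimax risk for every limit of $d/n$, and the estimator attains it. In nondegenerate Gaussian models, the oracle is minimax exactly when $\lim d/n\ge1$ if the covariance of the discarded covariates has no upper bound. Over a well-conditioned class it is minimax exactly when $d/n\to\infty$.

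KEY WORDS: Errors-in-variables; Local asymptotic minimaxity; Many instruments; Oracle property; Variable selection.

## 1. INTRODUCTION

Consider a sample of size $n$ from the model
$$Y=X^{T}\beta+\nu(Z)+\varepsilon,\qquad W=X+U, \tag{1}$$
in which $(W,Z,Y)$ is observed, $X\in\mathbb R^d$, and $E(\varepsilon\mid X,Z)=0$. The error $U$ is independent of $(X,Z,\varepsilon)$, with mean zero and known covariance $\Sigma_{uu}$. For fixed $d$, Liang and Li (2009, Theorem 1) proved that penalized corrected least squares has a local minimizer with the oracle property. It removes the irrelevant covariates and, with the SCAD penalty, has the limit law of corrected least squares in the true submodel.

Later work has mainly enlarged the dimension. Ma and Li (2010) allowed $d$ to diverge. For $d\gg n$, rates and support recovery were obtained by Rosenbaum and Tsybakov (2013), Belloni, Rosenbaum, and Tsybakov (2017), and Datta and Zou (2017). Loh and Wainwright (2017) gave conditions under which nonconvex penalization returns the oracle estimator itself. Belloni, Chernozhukov, and Kaul (2017) constructed asymptotically normal estimators of single coefficients. These results do not identify the smallest attainable variance.

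A covariate with coefficient zero still carries information about the latent relevant covariates, so it can act as an instrument. For small $d$, a gain of this kind is implicit in penalized empirical likelihood, which retains the estimating equations of the zero coefficients (Tang and Leng 2010; Leng and Tang 2012). That theory uses $o(n^{1/2})$ equations, or selects a small subset of them (Chang, Tang, and Wu 2018). It does not cover information spread over as many covariates as there are observations.

In this article we treat all of these regimes for a fixed number of relevant covariates. Theorem 1 gives selection consistency and asymptotic normality for $\log d=o(n)$, with covariance no larger than the oracle's. It allows nonnormal covariates and heteroscedastic $\varepsilon$. Compared with Liang and Li, it needs stronger tail conditions and an independence condition on $U$. Theorem 2 gives the exact minimax risk in the Gaussian model, and Theorem 3 treats well-conditioned Gaussian designs. The variance can be smaller than the oracle's by an arbitrarily large factor.

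We borrow several ideas from the literature on many instruments: the asymptotics of Bekker (1994), deletion of diagonals (Hausman et al. 2012), spectral weights (Carrasco 2012), and optimal combination of quadratic forms (Kolesár 2018). Chamberlain and Imbens (2004) introduced the normal prior on first-stage coefficients. Chamberlain (2007) and Chioda and Jansson (2009) studied optimality with fixed instruments, and Dicker (2016) obtained Marchenko–Pastur minimax formulas for ridge regression. Using a prior to pass from triangular to full invariance goes back to Giri, Kiefer, and Stein (1963). In our problem the instruments are random and must be found by selection. In addition, $\Sigma_{uu}$ already identifies $\beta$, so two sources of information have to be combined.

Section 2 presents the procedure and Section 3 the minimax theory. Section 4 evaluates the gain, and Section 5 discusses limitations. The conditions and proofs are in the Appendix.

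## 2. WEIGHTED CORRECTED LEAST SQUARES METHOD

Let $S$ be the support of $\beta$, $s=|S|\ge 1$ and $q=d-s$. Subscripts 1 and 2 denote the blocks indexed by $S$ and its complement, and $\Sigma_u=\Sigma_{uu,11}$. Write $\tilde X=X-E(X\mid Z)$, and similarly for other variables. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $a^{\otimes2}=aa^T$. Put
$$\Sigma=\operatorname{cov}(\tilde X_1),\qquad v=\varepsilon-U_1^T\beta_1,\qquad \gamma=\Sigma_u\beta_1,\qquad \Gamma=E(\tilde W_1v+\gamma)^{\otimes2}.$$
The oracle covariance of Liang and Li is $V_{\rm or}=\Sigma^{-1}\Gamma\Sigma^{-1}$.

Let $\Pi$ be the projection in $\mathbb R^n$ onto the vectors $\{f(Z_i)\}_{i\le n}$, where $f$ is a linear spline on $\lceil n^{2/5}\rceil$ equal subintervals of $[0,1]$. Put $M=I-\Pi$. Applying $M$ to the responses and to the columns of the observed design gives $\hat Y$ and $\hat W=(\hat W_1,\dots,\hat W_d)$.

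*Selection.* Let $\hat\sigma_j=|\hat W_j|/\sqrt n$ and $\lambda_n=\{\log(nd)/n\}^{1/4}$. In the spirit of Rosenbaum and Tsybakov (2013), let $\bar b$ minimize $\sum_j\hat\sigma_j|b_j|$ subject to
$$|n^{-1}\hat W_j^T(\hat Y-\hat Wb)+(\Sigma_{uu}b)_j|\le\lambda_n\hat\sigma_j,\qquad j\le d. \tag{2}$$
Set $\hat S=\{j:|\bar b_j|>\lambda_n^{1/2}\}$. In the rest of the procedure, the blocks are those defined by $\hat S$.

*Weights.* Define
$$G=W_2-\Lambda W_1,\qquad \Lambda=\Sigma_{uu,21}\Sigma_u^{+},$$
where $+$ denotes the Moore–Penrose inverse. The measurement error in $G$ is then uncorrelated with $U_1$. Let $\mathbb W$ and $\mathbb G$ be the data matrices of $W_1$ and $G$, multiplied by $M$.

Fix $L$ and put $B_0=I$. Let $B_1,\dots,B_L$ be any symmetric $n\times n$ matrices of norm at most one that are functions of $\{(Z_i,G_i)\}_{i\le n}$. The main example is $L=1$ with $B_1=P$, the projection onto the columns of $\mathbb G$. Write $B^\circ$ for $B$ with its diagonal set to zero. We combine the estimating functions
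$$\mathbb W^TB_l(\hat Y-\mathbb Wb)+\operatorname{tr}(B_l)\Sigma_ub\quad(0\le l\le L),\qquad (\hat Y-\mathbb Wb)^TB_l^\circ(\hat Y-\mathbb Wb)\quad(1\le l\le L).$$
There are $m=s(L+1)+L$ of them, whatever the value of $d$. A vector in $\mathbb R^m$ is written $(c_l\,;c_l')$, listing the $L+1$ vector blocks and then the $L$ scalars.

*Refitting.* Put
$$\tilde\beta=(\mathbb W^T\mathbb W-n\Sigma_u)^{-1}\mathbb W^T\hat Y,\qquad \hat v=\hat Y-\mathbb W\tilde\beta,\qquad \hat\gamma=\Sigma_u\tilde\beta.$$
Let $\hat z_{li}^T$ be row $i$ of $MB_l\mathbb W$, and let $\hat z_i=(\hat z_{li}\,;0)$. Define
$$\hat t_i=\big(\hat z_{li}\hat v_i+B_{l,ii}\hat\gamma\ ;\ (B_l^\circ\hat v)_i\hat v_i\big),\qquad \hat k_{ij}=\big(-B_{l,ij}\hat\gamma\ ;\ B_{l,ij}\hat v_j^2\big),$$
$$\hat\Omega=\frac1n\sum_i\hat t_i^{\otimes2}+\frac1n\sum_{i\ne j}\hat k_{ij}\hat k_{ji}^T,\qquad \hat\eta=\frac1{\log n}+\frac{\max_i|\hat z_i|^2}{\sqrt n}.$$
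Let $\hat\Omega_\eta=\hat\Omega+\hat\eta I_*$, where $I_*=\operatorname{diag}(0_s,I_{m-s})$. Let $\hat D$ be the $m\times s$ matrix with blocks $n^{-1}\{\mathbb W^TB_l\mathbb W-\operatorname{tr}(B_l)\Sigma_u\}$, followed by $L$ zero rows. With $\hat C=(\hat D^T\hat\Omega_\eta^{-1}\hat D)^{-1}\hat D^T\hat\Omega_\eta^{-1}$, the estimator and its covariance estimate are
$$\hat\beta_1=\tilde\beta+\hat C\,n^{-1}\sum_i\hat t_i,\qquad\hat\beta_2=0,\qquad\hat V=\hat C\hat\Omega\hat C^T. \tag{3}$$
If any step is undefined, set $\hat\beta=0$.

**Theorem 1.** Consider any sequence of models satisfying conditions (a)–(d) in the Appendix; in particular, $s$ is fixed and $\log d=o(n)$. For every choice of weights as above:

1. $\Pr(\hat S=S)\to1$ and $|\hat\beta-\beta|=O_p(n^{-1/2})$;
2. $\hat V^{-1/2}\sqrt n(\hat\beta_1-\beta_1)\xrightarrow{D}N(0,I_s)$;
3. $\hat V\preceq V_{\rm or}+o_p(1)I_s$.

*Remark 1.* No condition on leverages or instrument strength is needed, because the ridge $\hat\eta$ suppresses estimating functions that are dominated by a few observations. Condition (d) is used only for selection. It may be dropped if (2) is replaced by another consistent selector.

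## 3. MINIMAX EFFICIENCY

We now consider the Gaussian model. In it $\tilde X$, $U$, $\varepsilon$ and $Z$ are independent, the first three are normal, and $\operatorname{var}(\varepsilon)=\sigma^2$. The set $S$ and the matrix $\Sigma_u$ are fixed, and $\|\Sigma_{uu}\|$ is bounded. We assume
$$d\ge2s,\qquad\log d=o(n),\qquad d/n\to\kappa\in[0,\infty].$$
Put $\Sigma_G=\operatorname{cov}(\tilde G)$, $\Psi=\operatorname{cov}\{E(\tilde X_1\mid\tilde G)\}$ and $\Sigma_e=\Sigma-\Psi$. Thus $\Psi$ is the part of $\Sigma$ that the discarded covariates explain.

Fix a value $\vartheta_0$ of $\vartheta=(\beta_1,\sigma^2,\Sigma_e,\Psi)$ with $\sigma^2>0$, $\Sigma_e\succ0$ and no zero entry in $\beta_1$. Fix $0<\alpha\le\lambda_{\min}(\Sigma_e)/6$. Let $\mathcal P_n(r)$ consist of the Gaussian models that satisfy condition (a), $\operatorname{cov}(\tilde X)\succeq\alpha I$ and $|\vartheta-\vartheta_0|\le r$. Below, $\tau$ is a sufficiently large constant depending only on $\vartheta_0$, $\Sigma_u$ and the bound on $\|\Sigma_{uu}\|$.

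We say that this class, or a subclass of it, has *minimax covariance* $V$ if
$$\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathcal P_n(r)}E\,\ell\{\sqrt n(T_n-\beta_1)\}=E\,\ell\{N(0,V)\},$$
and the same holds with $\limsup$. This is required for every bounded, continuous, symmetric loss $\ell\ge0$ with convex sublevel sets. The infimum is over all estimators, including those that know $S$.

At $\vartheta_0$, put
$$\sigma_v^2=\sigma^2+\beta_1^T\gamma,\qquad\rho=-\gamma/\sigma_v^2,\qquad\Delta=\Sigma_u-\gamma\gamma^T/\sigma_v^2,\qquad N_x=\Sigma_e+\Delta+x\Psi.$$
For a law $H$ on $[0,\infty)$, let $R_H=\int N_x^{-1}dH(x)$. Define the symmetric matrix $\mathcal I(H)$ by
$$h^T\mathcal I(H)h=\min_{u\in\mathbb R}\left\{\frac{h^TN_1h-2h^Tw+w^TR_Hw}{\sigma_v^2}+\frac{u^2}{2\sigma_v^4}\right\},\qquad w=\Delta h+u\rho. \tag{4}$$
With $\delta_x$ denoting a point mass, let
$$H_0=\delta_0,\qquad H_\kappa=(1-\kappa)\delta_0+\kappa\delta_{1/\kappa}\quad(0<\kappa<1),\qquad H_\kappa=\delta_1\quad(\kappa\ge1).$$
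Let $H_\kappa^{\rm MP}$ be the limiting spectral law of $\Xi\Xi^T/q$, where $\Xi$ is an $n\times q$ standard normal matrix. This is a Marchenko–Pastur law for $0<\kappa<\infty$ (Bai and Silverstein 2010). It equals $\delta_0$ at $\kappa=0$ and $\delta_1$ at $\kappa=\infty$.

**Theorem 2.** In the Gaussian setting above, the following hold.

1. The class $\mathcal P_n(r)$ has minimax covariance $\mathcal I(H_\kappa)^{-1}$. The estimator (3) with $L=1$ and $B_1=P$ attains the minimax risk.
2. The subclass in which $\Sigma_G$ is a given matrix with $\Sigma_G\succeq\tau^2I$ has minimax covariance $\mathcal I(H_\kappa^{\rm MP})^{-1}$. For $0<\kappa<\infty$, the limiting maximum risk of (3) with $B_l=(I+\mathbb G\Sigma_G^{-1}\mathbb G^T/q)^{-l}$ tends to the minimax risk as $L\to\infty$.
3. For each of these laws, $\mathcal I(H)^{-1}\preceq\mathcal I(\delta_1)^{-1}=V_{\rm or}$. If $\Sigma_u\succ0$, $\Psi\succ0$ and $H\ne\delta_1$, then $\mathcal I(H)^{-1}\prec V_{\rm or}$.

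Hence, if $\Sigma_u$ and $\Psi$ are nonsingular, the oracle is minimax over $\mathcal P_n(r)$ exactly when $\kappa\ge1$. The least favorable designs in Part 1 may be badly conditioned. Excluding them moves the threshold to infinity, even when $\Sigma_G$ is unknown.

**Theorem 3.** In the same setting, suppose that $\Sigma_u\succ0$ and $\Psi\succ0$ at $\vartheta_0$. Consider the subclass with $\tau^2I\preceq\Sigma_G\preceq C_1I$, where $C_1\ge\tau^2$ is a constant.

1. If $\kappa=\infty$, its minimax covariance is $V_{\rm or}$.
2. If $\kappa<\infty$, take $L=1$, with $B_1=P$ for $\kappa=0$ and $B_1=\mathbb G\mathbb G^T/\|\mathbb G\|^2$ otherwise. There is $\epsilon>0$ such that, for small $r$, $\hat V\preceq V_{\rm or}-\epsilon I$ with probability tending to one uniformly over the subclass.

## 4. NUMERICAL ILLUSTRATION

*Example 1.* Let $s=1$, $\beta_1=\sigma^2=\Sigma_u=1$, $\Sigma_e=0.2$ and $\Psi=0.8$. Then $V_{\rm or}=5$, and (4) reduces to $\mathcal I(H)=7/8-9/\{8(1+R_H)\}$.

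Table 1. Minimax variances in Example 1, computed from (4)

| $\kappa$ | 0 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| Theorem 2, Part 1 | 2.43 | 3.42 | 5 | 5 | 5 |
| Theorem 2, Part 2 | 2.43 | 3.23 | 3.75 | 4.23 | 5 |

*Example 2.* Keep the other values, but let $\Sigma_e=\Psi=t$. Then $V_{\rm or}=(3+4t)/(4t^2)$, whereas $\mathcal I(\delta_0)^{-1}\le\sigma_v^2/\Psi=2/t$. The ratio is unbounded as $t\to0$.

## 5. DISCUSSION

With error-prone covariates, a variable that is removed from the regression can still be useful for estimating it. We have measured this use exactly in the Gaussian model, with a procedure that remains valid more widely.

The results do not cover growing $s$, small nonzero coefficients, or estimated $\Sigma_{uu}$. For the class in Theorem 3 we have found the threshold, but not the exact risk when $0<\kappa<\infty$. The tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

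## APPENDIX: ASSUMPTIONS AND TECHNICAL DETAILS

The constants $\alpha,C_0>0$ do not depend on $n$.

*Regularity Conditions:*

(a) $Z\in[0,1]$. The function $\nu$ and every component of $\mu(z)=E(X\mid Z=z)$ have second derivatives bounded by $C_0$.

(b) $s$ is fixed, $\alpha\le|\beta_j|\le C_0$ for $j\in S$, $\Sigma\succeq\alpha I$, and $E(\varepsilon^2\mid X,Z)\ge\alpha$. The moments $E(\varepsilon^8\mid X,Z)$, $E|U_1|^8$ and $E(|\tilde X_1|^8\mid Z)$ are at most $C_0$.

(c) $U_1$ is independent of $U_2-\Lambda U_1$.

(d) $\operatorname{cov}(\tilde X)\succeq\alpha I$ and $\log d=o(n)$. Given $Z$, the variable $\varepsilon$ and each standardized coordinate of $\tilde W$ have sub-Gaussian norm at most $C_0$.

Condition (c) holds if $U$ is normal, if its coordinates are independent, or if the irrelevant covariates are error-free.

**Lemma A.1.** Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors of fixed dimension with bounded fourth moments, and let $v_i$ be the last coordinate of $\zeta_i$. Let $g_i$ be centered functions of $\zeta_i$ with $\sum Eg_i^4\le n^{3/2+o(1)}$. Let $a_{ij}=a_{ji}$ be vectors with $a_{ii}=0$, whose coordinate matrices have norm at most $n^{o(1)}$. Put $y_i=\sum_ja_{ij}^T\zeta_j$ and $\psi_i=g_i+v_iy_i$. Then:

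(i) $\sum(\psi_i^2-E\psi_i^2)=o_p(n)$;

(ii) if $n^{-1}\operatorname{var}(\sum\psi_i)=1$, then $n^{-1/2}\sum\psi_i\xrightarrow{D}N(0,1)$.

*Proof.* A quadratic form in the $\zeta_i$ has variance at most a constant times the squared Frobenius norm of its matrix. Also $Ey_i^4\le n^{o(1)}$.

(i) Let $b_{i1}$ and $b_{i2}$ be the centered versions of $2g_iv_i$ and $v_i^2$. Then
$$\psi_i^2=g_i^2+2E(g_iv_i)y_i+E(v_i^2)y_i^2+b_{i1}y_i+b_{i2}y_i^2.$$
The sums of the first three terms have variances at most $n^{3/2+o(1)}$. For $i\neq j$, put $y_{i\setminus j}=y_i-a_{ij}^T\zeta_j$. By independence, for $k=1,2$,
$$E(b_{ik}y_i^kb_{jk}y_j^k)=E\{b_{ik}(y_i^k-y_{i\setminus j}^k)\,b_{jk}(y_j^k-y_{j\setminus i}^k)\}.$$
By Cauchy–Schwarz, its absolute value is at most $n^{o(1)}|a_{ij}|^2(Eb_{ik}^2Eb_{jk}^2)^{1/2}$. Hence
$$E\Big(\sum_i b_{ik}y_i^k\Big)^2\le n^{o(1)}\sum_i Eb_{ik}^2\le n^{5/4+o(1)}.$$

(ii) The sum has martingale differences
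$$g_i+\sum_{j<i}(v_ia_{ij}^T\zeta_j+v_ja_{ij}^T\zeta_i)=g_i+\zeta_i^Tf_i.$$
By dyadic splitting, the strictly lower triangular part of a matrix has norm at most $\lceil\log_2n\rceil$ times that of the matrix. The linear map $(\zeta_j)\mapsto(f_i)$ therefore has norm at most $n^{o(1)}$.

The sum of the conditional variances is
$$\sum_i\{Eg_i^2+2E(g_i\zeta_i)^Tf_i+f_i^T\operatorname{cov}(\zeta_i)f_i\}.$$
It has mean $n$ and variance at most $n^{5/4+o(1)}$. The fourth moments of the differences sum to at most $n^{3/2+o(1)}$. The martingale central limit theorem applies. ∎

### A.1 Proof of Theorem 1

*Step 1: Selection.* Identify functions of $Z$ with their vectors of sample values. Linear interpolation and (a) give
$$|M\nu|+\max_{j\le d}|M\mu_j|=O(n^{-3/10}). \tag{A.1}$$
In this step $j$ and $k$ index single coordinates. Put $\sigma_j^2=\operatorname{var}(\tilde W_j)\ge\alpha$. The variable $v$ is sub-Gaussian given $Z$, by Jensen's inequality applied to $U_j=E(\tilde W_j\mid U_j,Z)$ for $j\in S$.

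A net argument in the range of $\Pi$ shows that, with probability tending to one, $|\Pi\tilde W_j|^2\le C\sigma_j^2\{n^{2/5}+\log(nd)\}$ for all $j$, and likewise for $v$. Together with (A.1) and Bernstein's inequality, this gives for all $j,k$
$$|n^{-1}\hat W_j^T\hat W_k-E\tilde W_j\tilde W_k|\le C\lambda_n^2\sigma_j\sigma_k,\qquad |n^{-1}\hat W_j^T(\hat Y-\hat W\beta)+(\Sigma_{uu}\beta)_j|\le C\lambda_n^2\sigma_j.$$
Thus $\hat\sigma_j/\sigma_j\to1$ uniformly, and $\beta$ is feasible in (2).

Put $e=\bar b-\beta$ and $|e|_*=\sum\hat\sigma_j|e_j|$. Minimality gives $|e|_*\le2\sum_{j\in S}\hat\sigma_j|e_j|\le C|e|$. Feasibility of both vectors gives
$$\alpha|e|^2\le e^T\operatorname{cov}(\tilde X)e\le2\lambda_n|e|_*+C\lambda_n^2|e|_*^2.$$
Hence $|e|\le C\lambda_n$ and $\hat S=S$. From now on we analyze the procedure computed with $S$.

*Step 2: Expansion.* Let $\mathcal F$ be generated by all $(X_i,Z_i,G_i)$. By (c), the pairs $(U_{i1},\varepsilon_i)$ are independent and centered given $\mathcal F$. Moreover, $U_{i1}$ keeps its law and remains independent of $\varepsilon_i$.

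Let $\mathbb X$ and $\mathbb U$ be the data matrices of $\tilde X_1$ and $U_1$, and write $v=(v_i)_{i\le n}$. Let $z_{li}^T$ be row $i$ of $MB_lM\mathbb X$, and put $z_i=(z_{li}\,;0)$. Define
$$t_i=\big(\{z_{li}+(B_l\mathbb U)_i\}v_i+B_{l,ii}\gamma\ ;\ (B_l^\circ v)_iv_i\big),\qquad D=n^{-1}\sum_iz_i\tilde X_{i1}^T.$$
The $t_i$ are conditionally centered, and $\Omega=\operatorname{cov}(n^{-1/2}\sum t_i\mid\mathcal F)=O_p(1)$. For $i\ne j$, only the terms involving both units contribute to the covariance of $t_i$ and $t_j$. Therefore
$$\Omega=\frac1n\sum_iE(t_i^{\otimes2}\mid\mathcal F)+\frac1n\sum_{i\ne j}k_{ij}k_{ji}^T,\qquad k_{ij}=\big(-B_{l,ij}\gamma\ ;\ B_{l,ij}E(v_j^2\mid\mathcal F)\big). \tag{A.2}$$
Since $\|\Pi\mathbb X\|=O_p(n^{1/5})$, the leading blocks satisfy $D_0=\Sigma+o_p(1)$ and $\Omega_{00}=\Gamma+o_p(1)$.

For $B=B_l$ or $B_l^\circ$, the matrix $MBM-B$ is $\mathcal F$-measurable, bounded in norm, and of rank $O(n^{2/5})$. The projections of $v$ and $\mathbb U$ onto its range have norm $O_p(n^{1/5})$. By this and (A.1), the estimating functions at $\beta_1$ equal $\sum t_i+O_p(n^{2/5})$. In the same way,
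$$\hat D=D+O_p(n^{-1/2}),\qquad \mathbb W^TB_l^\circ(\hat Y-\mathbb W\beta_1)=O_p(\sqrt n).$$
It follows that $\tilde\beta-\beta_1=O_p(n^{-1/2})$ and
$$\sum\hat t_i=\sum t_i-n\hat D(\tilde\beta-\beta_1)+O_p(n^{2/5}).$$
As $\hat C\hat D=I$,
$$\sqrt n(\hat\beta_1-\beta_1)=\hat C\Big\{n^{-1/2}\sum t_i+O_p(n^{-1/10})\Big\}. \tag{A.3}$$

*Step 3: Covariance estimation.* Define $\eta$ like $\hat\eta$, with $z_i$ in place of $\hat z_i$, and put $\Omega_\eta=\Omega+\eta I_*$. Rosenthal's inequality with eighth moments gives $\max_i|\hat z_i-z_i|=O_p(n^{1/8})$. Thus $\hat\eta^{1/2}-\eta^{1/2}=O_p(n^{-1/8})$, and $\hat\eta/\eta\to1$ in probability.

The conditional covariance of $c^T\sum_j t_j$ with $\varepsilon_i$ is $c^Tz_iE(\varepsilon_i^2\mid\mathcal F)$. Bessel's inequality, followed by Cauchy–Schwarz, gives uniformly in $c\in\mathbb R^m$
$$c^T\Omega c\ge\frac\alpha n\sum_i(c^Tz_i)^2,\qquad|D^Tc|^2\le O_p(1)\,c^T\Omega c. \tag{A.4}$$
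In particular $\Omega_{00}\succeq\alpha D_0$, so $\Omega_\eta$ is invertible with probability tending to one.

Let $c$ be $\mathcal F$-measurable with $c^T\Omega_\eta c=O_p(1)$. Then $\eta|I_*c|^2=O_p(1)$ and
$$(c_0^T\Omega_{00}c_0)^{1/2}\le(c^T\Omega c)^{1/2}+O_p(|I_*c|).$$
Since $\max_i|z_{0i}|=O_p(n^{1/5})$, the definition of $\eta$ and (A.4) yield
$$|c|^2=O_p(\log n),\qquad\max_i(c^Tz_i)^2=O_p(\sqrt n),\qquad\sum_i(c^Tz_i)^4=O_p(n^{3/2}). \tag{A.5}$$
So Lemma A.1 applies conditionally on $\mathcal F$ to $\psi_i=c^Tt_i$, with $\zeta_i=(U_{i1},v_i)$ and
$$g_i=c^Tz_iv_i+\sum_lB_{l,ii}c_l^T(U_{i1}v_i+\gamma).$$

Write $c^Tt_i=(c^Tz_i+r_i)v_i+\sum_lB_{l,ii}c_l^T\gamma$. Write $c^T\hat t_i$ in the same form, with $\hat r_i,\hat v_i,\hat\gamma$ and the same $z_i$. Here
$$r=\sum_l B_l\mathbb Uc_l+\sum_l c_l'B_l^\circ v,\qquad \hat r=\sum_l MB_l(\mathbb W-M\mathbb X)c_l+\sum_l c_l'B_l^\circ\hat v.$$
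The bounds of Step 2 and Rosenthal's inequality give
$$|\hat v-v|+\max_i(|v_i|+|\hat v_i|)=O_p(n^{1/5}),\qquad|\hat r-r|+\max_i|r_i|=|c|\,O_p(n^{1/5}).$$
Hence $\sum(c^T\hat t_i-c^Tt_i)^2=O_p(n^{9/10}\log n)$. By Lemma A.1(i), the first sum in (A.2) is consistently estimated in the direction $c$.

Each entry of the second sum is $n^{-1}$ times a bilinear form with matrix $(B_{l,ij}B_{k,ij}1_{i\ne j})$. This matrix has absolute row sums at most one, and so has norm at most one. Replacing $(\hat v_i^2,\hat\gamma)$ by $(v_i^2,\gamma)$ changes the entry by $O_p(n^{-1/10})$. Replacing $v_i^2$ by its conditional mean changes it by $O_p(n^{-1/2})$. With (A.5), we conclude that $c^T(\hat\Omega-\Omega)c=o_p(1)$.

Taking $c=\Omega_\eta^{-1/2}e$ for fixed vectors $e$, and polarizing, gives
$$\Omega_\eta^{-1/2}(\hat\Omega-\Omega)\Omega_\eta^{-1/2}=o_p(1),\qquad\Omega_\eta^{-1/2}\hat\Omega_\eta\Omega_\eta^{-1/2}=I+o_p(1). \tag{A.6}$$

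*Step 4: Conclusion.* By (A.4), $\Omega_\eta^{-1/2}D=O_p(1)$. By (A.5), $\|\Omega_\eta^{-1}\|=O_p(\log n)$. Also
$$h^TD^T\Omega_\eta^{-1}Dh=\max_c\,(2c^TDh-c^T\Omega_\eta c)\ \ge\ h^TD_0\Omega_{00}^{-1}D_0h. \tag{A.7}$$
Put $C_n=(D^T\Omega_\eta^{-1}D)^{-1}D^T\Omega_\eta^{-1}$ and $V_n=C_n\Omega C_n^T$. These bounds and (A.6) give $(\hat C-C_n)\Omega_\eta^{1/2}=o_p(1)$. Therefore $\hat V=V_n+o_p(1)$, and (A.3) becomes
$$\sqrt n(\hat\beta_1-\beta_1)=C_nn^{-1/2}\sum t_i+o_p(1).$$
Since $C_nD=I$, (A.4) shows that $V_n^{-1}=O_p(1)$. By (A.7),
$$V_n\preceq(D^T\Omega_\eta^{-1}D)^{-1}\preceq V_{\rm or}+o_p(1)I. \tag{A.8}$$
Finally, apply Lemma A.1(ii) with $c=C_n^TV_n^{-1/2}e$, for each unit vector $e$. This proves asymptotic normality conditionally on $\mathcal F$, and the theorem follows. ∎

### A.2 Proof of Theorem 2

The minimizer in (4) is a linear function $u(h)$, characterized by
$$u=2\sigma_v^2\rho^T(h-R_Hw). \tag{A.9}$$

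*Step 1: Comparison with the oracle.* For $H=\delta_1$, the expression minimized in (4) is
$$\sigma_v^{-2}(\Sigma h-u\rho)^TN_1^{-1}(\Sigma h-u\rho)+u^2/(2\sigma_v^4).$$
Its minimum is $h^T\Sigma(\sigma_v^2N_1+2\gamma\gamma^T)^{-1}\Sigma h$. Under normality $\Gamma=\sigma_v^2N_1+2\gamma\gamma^T$, so $\mathcal I(\delta_1)=V_{\rm or}^{-1}$.

Apart from $\delta_0$, all our laws have mean one, and for them
$$R_H-N_1^{-1}=N_1^{-1}\Psi\Big\{\int(x-1)^2N_x^{-1}dH\Big\}\Psi N_1^{-1}.$$
Since also $N_0\preceq N_1$, we always have $R_H\succeq N_1^{-1}$. The inequality is strict if $\Psi\succ0$ and $H\ne\delta_1$. If $w=0$ at the minimizer, (A.9) gives $(\Sigma_u+\gamma\gamma^T/\sigma_v^2)h=0$, which forces $h=0$ when $\Sigma_u\succ0$. This proves Part 3.

*Step 2: Upper bounds.* It suffices to consider sequences of models along which $\vartheta$ converges. By the conditional central limit theorem above and Anderson's inequality, an upper bound on $V_n$ gives the corresponding bound on the risk. Theorem 1 settles the cases with $H=\delta_1$. Part 2 with $\kappa=0$ follows from Part 1.

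In the remaining cases $B_l=\phi_l(K)$, with $\phi_0=1$ and the following choices:

- In Part 1, $K=(n/q)P$ and $\phi_1(x)=\min(x,1)$.
- In Part 2, $K=\mathbb G\Sigma_G^{-1}\mathbb G^T/q$ and $\phi_l(x)=(1+x)^{-l}$.

Condition on the $Z_i$, and use an orthonormal basis of the range of $M$, whose dimension is $n-O(n^{2/5})$. In this basis,
$$M\mathbb X=\Xi\Theta+\mathbb E,\qquad\|\mathbb G\Sigma_G^{-1/2}-\Xi\|=O(q^{1/2}n^{-3/10}),$$
by (A.1) and $\Sigma_G\succeq\alpha I$. Here $\Xi$ is standard normal and $\Theta^T\Theta=\Psi$. The matrix $\mathbb E$ is independent of $\Xi$ and has independent $N(0,\Sigma_e)$ rows.

Replacing $\mathbb G\Sigma_G^{-1/2}$ by $\Xi$ changes each $B_l$ by $O_p(n^{-3/10})$ in norm. In Part 1 this uses that the least singular value of $\Xi$ is of order $\sqrt n$ when $\kappa<1$. After the replacement, each column of $B_lM\mathbb X$ is spherically distributed in the range of $M$, with length $O_p(\sqrt n)$. Hence $\max_i|z_i|=O_p(n^{1/5})$, and $\eta\to0$ in probability.

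Let $dH'=x\,dH$, except that $H'=\delta_\infty$ when $\kappa=0$. For $\phi=\phi_l\phi_k$,
$$\frac1n\sum_i\Big\{\phi(K)_{ii}-\int\phi\,dH\Big\}^2\xrightarrow{p}0,\qquad\frac1n\mathbb X^TM\phi(K)M\mathbb X\xrightarrow{p}\Sigma_e\int\phi\,dH+\Psi\int\phi\,dH'. \tag{A.10}$$
To verify this, make the replacement above. If a symmetric $p\times p$ matrix $F$ has bounded norm and an orthogonally invariant law, then $e^TFe-\operatorname{tr}(F)/p$ has mean square $O(1/p)$ for each fixed unit vector $e$. Applied to $\phi(K)$ on the range of $M$, this gives the first limit, because $\operatorname{tr}\Pi=o(n)$.

In the second limit, the term quadratic in $\mathbb E$ tends to $\Sigma_e\int\phi\,dH$, and the cross terms vanish. For the remaining term, use $\phi(K)\Xi=\phi(n/q)\Xi$ in Part 1. In Part 2, apply the same invariance fact to $\Xi^T\phi(K)\Xi/n$, whose normalized trace tends to $\int x\phi\,dH$.

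Now write $\mathbb U=v\rho^T+\mathbb U^\perp$, where $\mathbb U^\perp$ has $N(0,\Delta)$ rows and is independent of $v$. For $c=(c_l\,;-\rho^Tc_l)$,
$$c^T\sum_it_i=\sum_lc_l^T(M\mathbb X+\mathbb U^\perp)^TB_lv+\sum_i\Big(\sum_l\rho^Tc_lB_{l,ii}\Big)(v_i^2-\sigma_v^2).$$
Consequently
$$c^T\Omega c=\frac{\sigma_v^2}n\sum_{l,k}c_l^T\{\mathbb X^TMB_lB_kM\mathbb X+\operatorname{tr}(B_lB_k)\Delta\}c_k+\frac{2\sigma_v^4}n\sum_i\Big(\sum_l\rho^Tc_lB_{l,ii}\Big)^2. \tag{A.11}$$
Put $a(x)=\sum c_l\phi_l(x)$ and $\bar a=\int a\,dH$. By (A.10), $D^Tc\to J(a)$ and $c^T\Omega_\eta c\to\mathcal Q(a,a)$, where
$$J(a)=\Sigma_e\bar a+\Psi\!\int\! a\,dH',$$
$$\mathcal Q(a,b)=\sigma_v^2\Big(\int a^TN_0b\,dH+\int a^T\Psi b\,dH'\Big)+2\sigma_v^4(\rho^T\bar a)(\rho^T\bar b).$$
Take $s$ such functions, with $J=(J(a_1),\dots,J(a_s))$ invertible. Then (A.8) and the Gauss–Markov inequality give
$$V_n\preceq J^{-T}\{\mathcal Q(a_j,a_k)\}_{jk}J^{-1}+o_p(1)I. \tag{A.12}$$
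This bound is continuous in $\vartheta$, so it remains to choose the functions at $\vartheta_0$.

Let $a_h(x)=\sigma_v^{-2}(h-N_x^{-1}w)$, with $w$ evaluated at $u(h)$. This function is continuous on $[0,\infty]$, because $N_x^{-1}$ decreases to a limit $N_\infty^{-1}$. That limit satisfies $\Psi N_\infty^{-1}=0$. For every continuous $a$,
$$\int a^TN_0N_x^{-1}w\,dH+\int a^T\Psi N_x^{-1}w\,dH'=\bar a^Tw.$$
By (A.9), $u=2\sigma_v^4\rho^T\bar a_h$. Substitution gives
$$\mathcal Q(a,a_h)=h^TJ(a),\qquad \mathcal Q(a_h,a_h)=h^T\mathcal I(H)h.$$
By polarization, $J(a_h)=\mathcal I(H)h$. If $h$ runs through the coordinate vectors, the matrix in (A.12) is therefore $\mathcal I(H)^{-1}$.

In Part 1, $H$ and $H'$ are together supported on two points, and on these $a_h$ agrees with some $c_0+c_1\phi_1$. In Part 2, polynomials in $(1+x)^{-1}$ approximate $a_h$ uniformly on $[0,\infty]$. Both upper bounds follow.

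*Step 3: Submodels.* For the lower bounds, take $\nu=0$, $\mu=0$, and $Z$ uniform. Let $\xi\sim N(0,I_q)$. Let $A$ be $q\times q$ with $A^TA\succeq\tau^2I$, and let $\Theta$ be $q\times s$ with $\Theta^T\Theta$ close to $\Psi$. For small $h$, use the coefficient $\beta_1+h$, the error variance $\sigma^2+u(h)$, and
$$G=A^T\xi,\qquad X_1=\Theta_h^T\xi+E_h,\qquad\Theta_h=\Theta(I+h\rho^T).$$
Here $E_h$ is independent of $\xi$ and normal, with covariance
$$\Sigma_{e,h}=(I+\rho h^T)\Sigma_e(I+h\rho^T)-u(h)\rho\rho^T.$$

These laws come from models in our class. Indeed, put $a'=a+\Lambda^Tb$. The implied variance of $a^TX_1+b^TX_2$ is
$$a'^T\Sigma_{e,h}a'+|\Theta_ha'+Ab|^2-b^T\operatorname{cov}(U_2-\Lambda U_1)b.$$
For $0<\epsilon\le1$, the middle term is at least $\epsilon\tau^2|b|^2/2-\epsilon|\Theta_ha'|^2$. Choose $\epsilon$ small and then $\tau$ large. Since $\|\Lambda\|$ is bounded, the variance is at least $\lambda_{\min}(\Sigma_e)(|a|^2+|b|^2)/6$.

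We use the Hájek–Le Cam theorem (van der Vaart and Wellner 1996, Theorem 3.11.5). It states that, in locally asymptotically normal (LAN) experiments with nonsingular information $\mathcal I$, any estimators $T_n$ of the local parameter satisfy
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}E_h\ell(T_n-h)\ge E\ell\{N(0,\mathcal I^{-1})\}.$$
We apply it to the submodels at $h/\sqrt n$, after integrating $(A,\Theta)$ against a prior that does not depend on $h$. Because $\ell$ is bounded, prior mass $o(1)$ outside the class and total variation errors $o(1)$ may be ignored.

*Step 4: Information.* Suppose that, given the observed $G_i$, a known rotation of $\mathbb R^n$ makes the rows of $\Xi\Theta$ independent $N(0,x_i\Psi)$. Here $\Xi$ is the data matrix of $\xi$. Suppose also that the $x_i$ are bounded with probability tending to one, and that their empirical law tends in probability to a law $H$ of mean one.

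Transform each rotated observation to $v=Y-W_1^T\beta_1$ and $W^\perp=W_1-\rho v$. At $h=0$, the pair $(W^\perp,v)$ is centered normal with covariance $\operatorname{diag}(N_{x_i},\sigma_v^2)$. In the direction $h$, the derivatives of $\operatorname{cov}(W^\perp)$, $\operatorname{cov}(W^\perp,v)$ and $\operatorname{var}(v)$ are respectively
$$0,\qquad(\Sigma_e+x_i\Psi)h-u\rho=N_{x_i}h-w,\qquad u.$$
The Fisher information of this observation is therefore
$$\sigma_v^{-2}(N_{x_i}h-w)^TN_{x_i}^{-1}(N_{x_i}h-w)+u^2/(2\sigma_v^4). \tag{A.13}$$
Its average tends to $h^T\mathcal I(H)h$. The covariance matrices, their inverses and their derivatives are uniformly bounded. A Taylor expansion of the normal log likelihood thus gives LAN with information $\mathcal I(H)$.

For Part 2 with $\kappa>0$, fix $A=\Sigma_G^{1/2}$ and give $\Theta$ independent $N(0,\Psi/q)$ rows. Then $\Theta^T\Theta\to\Psi$ in probability, and the $x_i$ are the eigenvalues of $\Xi\Xi^T/q$. The lower bound follows.

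For $\kappa=0$, in either part, fix $A$ and fix $\Theta$ with $\Theta^T\Theta=\Psi$. Given $\xi$, the covariance of $(W^\perp,v)$ contributes (A.13) with $x_i=0$. Its mean has derivative $(0,h^T\Theta^T\xi)$, which adds $h^T\Psi h/\sigma_v^2$. This smooth i.i.d. model is LAN with information $\mathcal I(\delta_0)$.

*Step 5: Unknown covariance.* It remains to prove the lower bound in Part 1 for $\kappa>0$. First let $\kappa<1$.

Write $\Xi=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. By Bartlett's decomposition, $Q$ and the entries of $R$ are independent, with $R_{kk}^2\sim\chi^2_{n-k+1}$ and $R_{kj}\sim N(0,1)$ for $j>k$.

Independently of $\Xi$ and of each other, let $\omega_k$ be the first $s$ coordinates of a uniform unit vector in $\mathbb R^{n-k+1}$. For $k=q,q-1,\dots,1$, define
$$F_k=\sum_{j>k}\theta_j^{\otimes2},\qquad\theta_k=(I-F_k)^{1/2}\omega_k.$$
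Since $|\omega_k|\le1$, induction gives $F_k\preceq I$ for all $k\ge0$. Let $\Theta_*$ have rows $\theta_k^T$. Row $k$ of $R\Theta_*$ is the transpose of
$$(I-F_k)^{1/2}R_{kk}\omega_k+\sum_{j>k}R_{kj}\theta_j.$$
Condition on the $\omega_j$ and the rows of $R$ with index $j>k$. Because $R_{kk}\omega_k\sim N(0,I_s)$, the two summands are independent $N(0,I-F_k)$ and $N(0,F_k)$. Thus $R\Theta_*$ has exactly independent $N(0,I_s)$ rows.

In particular, $(\Xi\Theta_*)^T\Xi\Theta_*/n\to\kappa I$. Given $\Theta_*$, the rows of $\Xi\Theta_*$ are independent $N(0,\Theta_*^T\Theta_*)$ with $\Theta_*^T\Theta_*\preceq I$. Hence $\Theta_*^T\Theta_*\to\kappa I$ in probability. We take $\Theta=\Theta_*(\Psi/\kappa)^{1/2}$.

The observed matrix of the $G_i$ is $\Xi A=Q(RA)$, and we choose $A$ so that it conceals $R$. The group of upper triangular matrices with positive diagonal is solvable, and hence amenable. It therefore satisfies Reiter's condition (Greenleaf 1969): for each compact set $\mathcal C$ and each $\epsilon>0$, there is a random element $A$ such that the laws of $gA$ and $A$ are within $\epsilon$ in total variation for all $g\in\mathcal C$.

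Take $\epsilon=1/n$ and $\Pr(R\in\mathcal C)\ge1-1/n$, with $A$ independent of everything else. Multiplying $A$ by a large scalar preserves this property and ensures that $\Pr(A^TA\succeq\tau^2I)\ge1-1/n$.

The law of $(Q,RA,R\Theta)$ is then within $2/n$ of the law of $(Q,A,R\Theta)$, whose three components are independent. The data are a function of this triple, of $h$, and of independent noise. Under the second law, a rotation determined by $Q$ makes the rows of $\Xi\Theta=QR\Theta$ independent $N(0,x_i\Psi)$, with $x_i=1/\kappa$ for $i\le q$ and $x_i=0$ otherwise. Step 4 gives the bound with $H_\kappa$.

If $\kappa\ge1$, apply this construction to $\lfloor\kappa'n\rfloor$ coordinates of $G$, where $\kappa'<1$. Let the other coordinates be independent $N(0,\tau^2)$ noise. As $\kappa'\uparrow1$, $\mathcal I(H_{\kappa'})\to\mathcal I(\delta_1)$. This completes the proof. ∎

### A.3 Proof of Theorem 3

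Part 1 follows from Theorem 2, because the class lies between the two classes considered there. The case $\kappa=0$ follows from (A.12) and Part 3 of Theorem 2.

Let $0<\kappa<\infty$, and take any sequence of models along which $\vartheta$ converges. All population quantities below are evaluated at the limit. With probability tending to one, $\|\mathbb G\|^2/n$ lies between positive constants. The symmetry argument of Step 2 in Section A.2 again gives $\eta\to0$, and (A.11) still holds.

Put $\pi=\operatorname{tr}(B_1)/n$ and $\Upsilon=\operatorname{cov}(\tilde X_1,\tilde G)$, the latter depending on $n$. Write $\tilde G$ as $\Upsilon^T\operatorname{cov}(\tilde X_1)^{-1}\tilde X_1$ plus an independent normal vector. Conditioning on $\mathbb X$ and using (A.1), we obtain
$$n^{-2}\mathbb X^T\mathbb G\mathbb G^T\mathbb X=\Upsilon\Upsilon^T+n^{-1}\operatorname{tr}(\Sigma_G)\Sigma+o_p(1),$$
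$$n^{-2}\operatorname{tr}(\mathbb G\mathbb G^T)=n^{-1}\operatorname{tr}(\Sigma_G)+o_p(1).$$
Also $\Upsilon\Upsilon^T\succeq\tau^2\Upsilon\Sigma_G^{-1}\Upsilon^T\to\tau^2\Psi$. So the block $D_1=\mathbb X^TB_1\mathbb X/n$ satisfies $D_1-\pi\Sigma\succeq\epsilon_1I$ with probability tending to one, for a constant $\epsilon_1>0$.

Let $(u,w)$ solve (A.9) for $H=\delta_1$. Put $b=N_1^{-1}w$ and $a=(h-b)/\sigma_v^2$. By Step 1 of Section A.2, the linear map $h\mapsto b$ is invertible.

In (A.7), take $c=(a,\,tb\ ;-t\rho^Tb)$. At $t=0$ the objective is $h^TV_{\rm or}^{-1}h+o_p(|h|^2)$. By (A.11) and $u=2\sigma_v^4\rho^Ta$, its coefficient of $t$ is
$$2b^T\{D_1h-\sigma_v^2(D_1+\pi\Delta)a-\pi u\rho\}=2b^T(D_1-\pi\Sigma)b\ \ge\ 2\epsilon_1|b|^2.$$
With probability tending to one, its coefficient of $t^2$ is at most a constant times $|b|^2$ in absolute value. A fixed small $t>0$ therefore gives $D^T\Omega_\eta^{-1}D\succeq V_{\rm or}^{-1}+\epsilon_2I$, where $\epsilon_2>0$ is uniform for small $r$. The result follows from (A.8) and $\hat V=V_n+o_p(1)$. ∎
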